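\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Global Optimization of Deep Neural Networks\\ by Greedy Neural Feature Repopulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-level neural network can be trained to global optimality by adding one neuron at a time. In the convex formulations that extend this principle to deep networks, the unit to be added is an entire subnetwork, and finding it is again a deep training problem. This paper shows that single neurons suffice at every depth when the layers are constrained in spectral norm. We give a greedy form of \emph{neural feature repopulation} that adds one neuron to each layer and then reweights the neurons by a convex program. With $n$ samples and $L$ hidden layers, its loss after $m$ rounds is within $20(L+1)\sqrt{n/m}$ of the optimum over networks of all widths. This holds for every normalized data set, convex $1$-Lipschitz loss and $1$-Lipschitz activation vanishing at zero. The rate is optimal at every fixed depth: for $n\le m\le cn^2$, there are data sets on which every ReLU network of width $m$ under the same constraint has excess loss $\Omega(\sqrt{n/m})$. For ReLU, the method runs in time $3^n$ times a polynomial in the depth, the width and the input size. Under the exponential time hypothesis, exponential dependence on $n$ is necessary already for one hidden layer.
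\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) are trained by minimizing a nonconvex function, and global guarantees are much better understood for two-level networks than for deep ones. The reason is that a two-level network is linear in the distribution of its neurons. Its training problem is therefore convex, and can be solved by repeatedly finding one useful neuron and reweighting the neurons found so far \citep{jones,barron,bengio,bach}.

\citet{fang} proposed to carry this picture over to DNNs through \emph{neural feature repopulation} (NFR). They argued that a continuous DNN with an $\ell_{1,2}$ regularizer becomes convex when it is parameterized by importance weights on its neurons. They also proposed a training procedure that optimizes these weights, and left global convergence to future work. One obstacle is that a neuron in their formulation is a function on the neurons of the layer below, so it carries a whole subnetwork with it. The search for a useful top-layer neuron is then a deep problem itself. The same obstacle appears in convex formulations based on parallel architectures.

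We ask whether repopulation can remove depth from the problem. Can a DNN, with all layers trained, be optimized globally by searching only for \emph{single} neurons? If so, how many are needed?

We answer both questions for networks with a spectral norm bound on each layer. This is the constraint imposed by spectral normalization \citep{miyato} and, implicitly, by the Muon optimizer with decoupled weight decay \citep{chen}. Under it, each layer can be assigned a positive definite $n\times n$ matrix $\Lambda_\ell$ and a number $\lambda_\ell>0$. The only nonconvex task is to maximize
\begin{equation}\label{eq:intro}
\frac{h(g)^\top\Lambda_{\ell+1}h(g)}{g^\top\Lambda_\ell\, g+\lambda_\ell}
\end{equation}
over the vector $g\in\R^n$ of pre-activations of one neuron. The activation $h$ is applied once in \eqref{eq:intro}, whatever the depth.

The paper is organized as follows. Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:discrete} and~\ref{sec:continuous} define discrete and continuous DNNs. Section~\ref{sec:nfr} presents the algorithm and its convergence, and Section~\ref{sec:optimal} gives the lower bounds and the running time. All proofs are in the appendices.

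Our contributions are the following.
\begin{itemize}
\item We prove that a repopulated DNN is nearly globally optimal as soon as no single neuron makes \eqref{eq:intro} noticeably larger than one (Theorem~\ref{thm:certificate}).
\item We prove that $m$ rounds of greedy NFR produce a network of width at most $m$ with excess loss $\cO(L\sqrt{n/m})$ (Theorem~\ref{thm:main}). This is the main result. It needs no separation of the data, no condition number and no smoothness, and it tolerates approximate searches.
\item We prove a matching lower bound in $n$ and $m$ at every depth (Theorem~\ref{thm:lower}). Thus, in the worst case and at fixed depth, choosing neurons greedily is as efficient as choosing all of them jointly.
\item We show that global training of ReLU networks under this constraint takes time $2^{\cO(n)}$, with only polynomial dependence on the depth and the width. The order of the exponent is optimal under the exponential time hypothesis (Theorem~\ref{thm:time}).
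\end{itemize}
The results concern the training loss under spectral norm constraints. They do not cover the $\ell_{1,2}$ penalty, the $\ell_2$ penalty, or plain gradient descent.

\medskip
\noindent\textbf{Notations.} Let $[m]=\{1,\dots,m\}$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\ip AB=\tr(A^\top B)$. For a matrix with $n$ columns, $\|A\|_n=\|A\|_F/\sqrt n$. The order $\preceq$ is the positive semidefinite order, $t_\pm=\max(\pm t,0)$, and activations act entrywise.

\section{Related Work}\label{sec:related}

Table~\ref{tab:views} compares convex formulations by the unit over which they mix.

\begin{table}[ht]
\centering
\caption{Convex Formulations and Their Basic Units}\label{tab:views}
\begin{tabular}{l|ll}
\hline\hline
Formulation & Hidden layers & Basic unit\\ \hline
\citet{bengio}, \citet{bach} & one & one neuron\\
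\citet{haeffele}, \citet{wang} & any & a parallel subnetwork\\
\citet{fang} & any & a neuron with its subnetwork\\
this work & any & one neuron\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Mean Field View}
For two-level networks, convexity in the neuron distribution gives global convergence results for gradient methods \citep{mei,chizat}. Multilayer results were obtained by \citet{nguyen} and \citet{fang21}, under assumptions on the initialization and on the convergence of the dynamics. From the latter paper we borrow the idea of identifying a neuron with its values on the training set.

\subsection{Convex Formulations of DNNs}
\citet{haeffele}, \citet{ergen} and \citet{wang} obtain global optimality for sums of parallel subnetworks. \citet{wang} also exhibit a duality gap for standard deep networks with $\ell_2$ regularization. \citet{threshold} treat threshold activations by enumerating activation patterns, and \citet{aslan} study a convex relaxation in layerwise kernels. The general method of \citet{bienstock} is exponential in the number of parameters.

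The closest formulation is that of \citet{jacot}. They write an $\ell_2$-regularized homogeneous DNN in terms of the covariances of each layer before and after the activation. Their objective is convex in each layer separately. They show that $n(n+1)$ neurons per layer suffice and that $n^2/4$ can be necessary for exact optimality. They also mention Frank--Wolfe optimization over the covariances as a possibility. We use the same variables, in which the spectral norm constraint is jointly convex. For two-level ReLU networks, \citet{zhang} study the connectivity of the solution sets induced by Muon. We know of no earlier method that reaches the global optimum of a regularized deep network with polynomially many single-neuron searches.

\subsection{Barrier Methods and Sparsification}
Greedy rank-one updates of a log-determinant go back to optimal design \citep{wynn,khachiyan}; see \citet{zhao} for a general analysis. The order $\sqrt{n/m}$ is familiar from \citet{bss}, who sparsify a \emph{given} sum of rank-one matrices using two barriers. Their method inspired ours. In our problem the matrices to be approximated are the unknown covariances of an optimal network, and they are coupled across layers. Our upper bound is proved directly and does not use their theorem.

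\section{Discrete Deep Neural Networks}\label{sec:discrete}

The inputs $x_1,\dots,x_n\in\R^d$ are the columns of $X$. A network has $L\ge1$ hidden layers with activations $h_1,\dots,h_L$. Its outputs on the inputs form a matrix $Y\in\R^{K\times n}$, and its loss is $J(Y)$.

\subsection{Importance Weighted DNN}
Following \citet{fang}, we give neuron $j$ of hidden layer $\ell$ an importance weight $p_{\ell,j}>0$. We require $\sum_jp_{\ell,j}\le1$; any missing mass may be placed on an idle neuron. Input and output coordinates have weight one. Starting from $f_{0,k}(x)=x_k$, the network computes
\[
g_{\ell,j}(x)=\sum_k w_{\ell,jk}\,p_{\ell-1,k}\,f_{\ell-1,k}(x),\qquad f_{\ell,j}(x)=h_\ell(g_{\ell,j}(x)),
\]
and outputs $g_{L+1}(x)$. Its width is the largest number of neurons in a hidden layer. We call it \emph{admissible} if
\begin{equation}\label{eq:admissible}
\|W_\ell\|\le1\quad\text{for }\ell\in[L+1],\qquad (W_\ell)_{jk}=\sqrt{p_{\ell,j}}\;w_{\ell,jk}\sqrt{p_{\ell-1,k}}.
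\end{equation}

\subsection{Standard DNN}
A standard DNN of width $m$ has $p_{\ell,j}=1/m$ in every hidden layer. For a positively homogeneous activation such as ReLU, the importance weights make no difference. Indeed, for any choice of them the network computes
\begin{equation}\label{eq:standard}
x\mapsto W_{L+1}h_L\big(W_L\cdots h_1(W_1x)\big).
\end{equation}
For ReLU, all our results are thus about ordinary fully connected networks.

\section{Continuous Deep Neural Networks}\label{sec:continuous}

\subsection{Continuous DNN Formulation}
Let $\rho_1,\dots,\rho_L$ be probability measures on arbitrary spaces of neurons. Put $H_0=\R^d$, $H_\ell=L^2(\rho_\ell)$ and $H_{L+1}=\R^K$. An admissible continuous DNN is a map of the form \eqref{eq:standard} in which each $W_\ell:H_{\ell-1}\to H_\ell$ is linear with norm at most one. This covers the integral operators of \citet{fang} that obey the norm bound, and all admissible discrete DNNs. Our benchmark is
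\[
J_*=\inf\{J(Y):Y\text{ is the output of an admissible continuous DNN}\}.
\]

\subsection{Assumptions}
The following are in force throughout.

\begin{assumption}[Activations]
Each $h_\ell$ is $1$-Lipschitz and $h_\ell(0)=0$.
\end{assumption}

\begin{assumption}[Data and Loss]
We have $\|X\|_n\le1$. The function $J:\R^{K\times n}\to\R$ is convex and $1$-Lipschitz with respect to $\|\cdot\|_n$.
\end{assumption}

The root mean squared error qualifies, as does the average logistic loss divided by $\sqrt2$. Every admissible network has $\|Y\|_n\le1$.

The unit radii in \eqref{eq:admissible} are a normalization. For radii $B_\ell$, put $\beta_\ell=B_1\cdots B_\ell$. Replace $h_\ell(t)$ by $h_\ell(\beta_\ell t)/\beta_\ell$ and $J(Y)$ by $J(\beta_{L+1}Y)/\beta_{L+1}$. The bounds on the excess loss are then multiplied by $\beta_{L+1}$.

\subsection{Relationship between Importance Weighted and Standard DNNs}
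For activations that are not homogeneous, importance weights can be removed by duplicating neurons.

\begin{proposition}\label{prop:uniform}
Suppose $|h_\ell(t)-th_\ell'(t)|\le c_h$ for all $\ell$ and almost all $t$. For every admissible importance weighted DNN of width at most $m$ and every $M>m$, there is an admissible standard DNN of width $M$ whose output differs by at most $c_hL\sqrt{2m/M}$ at every input.
\end{proposition}

The condition holds for tanh and, after centering and scaling, for the sigmoid, softplus and GELU.

\section{Neural Feature Repopulation}\label{sec:nfr}

\subsection{The Formulation with Single Neurons}
We describe a neuron by its pre-activations $g\in\R^n$ on the samples, and forget how they were computed. A \emph{state} is a tuple $\theta=(\mu_1,\dots,\mu_L,Y)$, where $Y\in\R^{K\times n}$ and each $\mu_\ell$ is a finite nonnegative measure on $\R^n$ with finite second moment. Write $|\mu_\ell|$ for its mass, and set
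\[
\Sigma_\ell=\int gg^\top d\mu_\ell,\qquad \Gamma_\ell=\int h_\ell(g)h_\ell(g)^\top d\mu_\ell,\qquad \Gamma_0=X^\top X,\qquad \Sigma_{L+1}=Y^\top Y.
\]

\begin{theorem}[Convex Formulation]\label{thm:convex}
\textup{(i)} If $Y$ is the output of an admissible continuous DNN, then it belongs to a state with
\begin{equation}\label{eq:lmi}
|\mu_\ell|\le1\quad(\ell\in[L]),\qquad \Sigma_\ell\preceq\Gamma_{\ell-1}\quad(\ell\in[L+1]).
\end{equation}
\textup{(ii)} Suppose a state has $|\mu_\ell|\le1$ and $\Sigma_\ell\preceq\Gamma_{\ell-1}+\ep^2I$ for all $\ell$, where $\ep\ge0$. Then layerwise ridge regression gives an admissible DNN whose output $\hat Y$ satisfies $\|\hat Y-Y\|_n\le(L+1)\ep$. If each $\mu_\ell$ is supported on at most $m$ points, this is an importance weighted DNN of width at most $m$.
\end{theorem}

The theorem applies the factorization lemma of \citet{douglas} to the variables of \citet{jacot}. It says that $J_*$ is the infimum of $J(Y)$ over the convex set \eqref{eq:lmi}. No connection weights appear in \eqref{eq:lmi}. We can therefore insert a neuron in one layer without deciding which neurons feed it or read it.

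\subsection{Greedy Repopulation Algorithm}
Fix the target width $m$, and put
\[
\ep=\sqrt{n/m},\qquad N=n/\ep.
\]
Define the slacks and the barrier objective of a state by
\begin{gather*}
S_\ell=\Gamma_{\ell-1}-\Sigma_\ell+\ep^2I,\qquad \tau_\ell=1-|\mu_\ell|,\\
\Phi(\theta)=NJ(Y)-\sum_{\ell=1}^{L+1}\log\det S_\ell-\sum_{\ell=1}^L\log\tau_\ell.
\end{gather*}
Here $\Phi=+\infty$ unless every $S_\ell\succ0$ and every $\tau_\ell>0$. The slacks are concave in $\theta$, so $\Phi$ is convex.

Given finite sets $\cG_1,\dots,\cG_L\subset\R^n$, to \emph{repopulate} means to minimize $\Phi$ over the states in which each $\mu_\ell$ is supported on $\cG_\ell$. This is a finite convex program in $Y$ and the importance weights. At its solution, let $\Lambda_\ell=S_\ell^{-1}$ and $\lambda_\ell=1/\tau_\ell$, and define
\begin{equation}\label{eq:ratio}
a_\ell(g)=h_\ell(g)^\top\Lambda_{\ell+1}h_\ell(g),\qquad
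b_\ell(g)=g^\top\Lambda_\ell\,g+\lambda_\ell,\qquad
r_\ell=\max\Big\{1,\ \sup_{g\in\R^n}\frac{a_\ell(g)}{b_\ell(g)}\Big\}.
\end{equation}
One can read $a_\ell(g)$ as the value of the neuron to the next layer and $b_\ell(g)$ as the cost of producing it. The ratio $r_\ell$ is finite because $\|h_\ell(g)\|\le\|g\|$.

\begin{definition}[Single-Neuron Search]
A search in layer $\ell$ has quality $\alpha\in(0,1]$ if, whenever $\log r_\ell>\ep$, it returns a vector $g$ with
\[
\log\frac{a_\ell(g)}{b_\ell(g)}\ge\alpha(\log r_\ell-\ep).
\]
\end{definition}

\begin{algorithm}[ht]
\caption{Greedy Neural Feature Repopulation}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\cG_1=\dots=\cG_L=\emptyset$ and repopulate to obtain $\theta_0$.
\FOR{$t=1$ to $m$}
\STATE In each layer $\ell$, run a single-neuron search at $\theta_{t-1}$ and add the result to $\cG_\ell$.
\STATE Repopulate to obtain $\theta_t$.
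\ENDFOR
\STATE \textbf{Return} the network built from $\theta_m$ by Theorem~\ref{thm:convex}(ii).
\end{algorithmic}
\end{algorithm}

The $L$ searches within a round are independent of one another.

\subsection{Global Convergence}
We first show that single neurons detect all suboptimality of a deep network.

\begin{theorem}[Single-Neuron Certificate]\label{thm:certificate}
Repopulate over any finite sets $\cG_1,\dots,\cG_L$. The output $\hat Y$ of the resulting network satisfies
\[
J(\hat Y)-J_*\le\frac12\sum_{\ell=1}^L\log r_\ell+3(L+1)\ep.
\]
\end{theorem}

After repopulation, $a_\ell=b_\ell$ at every neuron of positive weight. This balance between adjacent layers plays the role of the optimality condition in \citet{fang}. Theorem~\ref{thm:certificate} shows that checking $a_\ell\le b_\ell$ on the absent neurons turns it into a global guarantee at finite width. Our main result bounds the number of neurons that must be added.

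\begin{theorem}[Global Convergence of Greedy NFR]\label{thm:main}
With searches of quality $\alpha$, Algorithm~\ref{alg} returns an admissible importance weighted DNN of width at most $m$ such that
\begin{equation}\label{eq:main}
J(\hat Y)-J_*\le\frac{20(L+1)}{\alpha^2}\sqrt{\frac nm}.
\end{equation}
\end{theorem}

The proof rests on two inequalities. Rescaling the matrices $\Lambda_\ell$ along the layers shows that $\Phi$ exceeds its infimum by at most $N\sum_\ell\log r_\ell$. Inserting neurons with ratios $r_\ell$ in all layers at once lowers $\Phi$ by at least $2\sum_\ell\log\cosh(\frac12\log r_\ell)$, because the interaction between adjacent insertions has a favorable sign. Both inequalities involve only the ratios. This is why no bound on individual neurons and no condition number is needed.

\begin{corollary}[Standard DNNs]
For positively homogeneous activations, \eqref{eq:main} is achieved by a standard DNN of width $m$. Under the condition of Proposition~\ref{prop:uniform}, for $M\ge4n$, searches of quality one give a standard DNN of width $M$ with excess loss $\cO\big((1+c_h)L(n/M)^{1/4}\big)$.
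\end{corollary}

The first claim is \eqref{eq:standard}, and the second follows by taking $m=\lfloor\sqrt{nM}\rfloor$. In both cases, the width needed for a fixed accuracy is linear in $n$.

\section{Optimality of Width and Running Time}\label{sec:optimal}

\subsection{Width}
No training method can improve the dependence on $n$ and $m$ in \eqref{eq:main}. This is already so when the target is the identity map.

\begin{theorem}[Lower Bound on the Width]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $n\ge1/c$ there are $n$ inputs of norm at most one such that, for ReLU, the loss $J(Y)=\|Y-X\|_n$ and every $L\ge1$:
\begin{itemize}
\item[\textup{(i)}] $J_*=0$;
\item[\textup{(ii)}] if $n\le m\le cn^2$, every admissible network of width at most $m$ has $J(Y)\ge c\sqrt{n/m}$.
\end{itemize}
\end{theorem}

Hence, at fixed depth, the worst-case width needed for excess loss $\eta$ is $\Theta(n/\eta^2)$, for $\eta$ between a constant multiple of $n^{-1/2}$ and a small constant. The range of $m$ cannot be extended beyond order $n^2$. There, Carath\'eodory's theorem preserves the covariances exactly, as in \citet{jacot}.

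\subsection{Running Time}

\begin{theorem}[Complexity of Global Training]\label{thm:time}
Consider ReLU networks with rational data, and suppose that $J$ and a subgradient can be evaluated in polynomial time.
\begin{itemize}
\item[\textup{(i)}] An admissible network of width at most $m$ satisfying \eqref{eq:main} with $\alpha=1$ can be computed in time $3^n$ times a polynomial in $L$, $m$ and the input size.
\item[\textup{(ii)}] Under the exponential time hypothesis, there is a constant $C$ such that $J_*$ cannot be approximated within $n^{-C}$ in time $2^{o(n)}$. This holds even for $L=K=1$, linear $J$, and inputs of size polynomial in $n$.
\end{itemize}
\end{theorem}

By comparison, exhaustive search is exponential in $Lm^2$ over the weights and in $n^2$ over the covariances of a layer. Part (ii) uses a reduction of a standard type; see \citet{goel} for related hardness results.

\section{Conclusion}
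Under spectral norm constraints, NFR reduces the global training of a DNN to searches for single neurons. The number of rounds is optimal at every fixed depth, and depth costs only a polynomial factor in time. Two questions remain. Our upper and lower bounds on the excess loss differ by a factor of order $L$. We also do not know natural data distributions for which searches of constant quality can be carried out in polynomial time.

\appendix

\section{Preliminary}\label{app:prelim}
The lower bounds use three known facts.

\paragraph{Small-ball inequality.}
A polynomial $P$ of degree at most two in independent Bernoulli$(1/4)$ variables satisfies $\E P^4\le C(\E P^2)^2$ for an absolute constant $C$ \citep[Chapter~10]{odonnell}. By the Paley--Zygmund inequality, there is an absolute $c_0>0$ with
\begin{equation}\label{eq:smallball}
\mathbb P\big(|P|\ge\tfrac12(\E P^2)^{1/2}\big)\ge c_0.
\end{equation}

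\paragraph{Uniform convergence.}
For a class of sets of VC dimension $V$ and $q$ independent samples, the expected largest difference between empirical frequency and probability is $\cO(\sqrt{V/q})$ \citep[Section~8.3]{vershynin}. Boolean combinations of a bounded number of halfspaces in $\R^k$ have VC dimension $\cO(k)$.

\paragraph{Exponential time hypothesis.}
The hypothesis implies that 3-SAT with $Q$ variables and clauses in total cannot be solved in time $2^{o(Q)}$ \citep{ipz}. The same then holds for 1-in-3 SAT with three distinct variables per clause. Indeed, $x\vee y\vee z$ can be replaced by the exactly-one constraints $(\neg x,u_1,u_2)$, $(u_2,y,u_3)$ and $(u_3,u_4,\neg z)$ with new variables $u_i$.

\section{Proofs of Proposition~\ref{prop:uniform} and Theorem~\ref{thm:convex}}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Multiply the pre-activation and the output of each neuron by $s=\sqrt p$. In these coordinates the linear maps are the $W_\ell$, and the neuron applies $z\mapsto s\,h_\ell(z/s)$. This function is $1$-Lipschitz in $z$. It is $c_h$-Lipschitz in $s>0$, since its derivative in $s$ is $h_\ell(t)-th_\ell'(t)$ at $t=z/s$.

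Keep the $W_\ell$ fixed, and in each layer replace $p_j$ by $k_j/M$, where $k_j=\lceil(M-m)p_j\rceil$. Then $\sum_jk_j\le M$ and
\[
\sum_j\big(\sqrt{p_j}-\sqrt{k_j/M}\big)^2\le\sum_j|p_j-k_j/M|\le 2m/M.
\]
Each layer thus adds at most $c_h\sqrt{2m/M}$ to the error, and later layers do not amplify it. Finally, split neuron $j$ into $k_j$ copies of weight $1/M$ and fill the remaining places with idle neurons. This changes neither the output nor the operator norms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(i) Let $G_\ell,F_\ell:\R^n\to H_\ell$ map the $i$-th basis vector to the pre-activation and the activation of layer $\ell$ at $x_i$. Put $F_0=X$ and $G_{L+1}=Y$. Let $\mu_\ell$ be the law under $\rho_\ell$ of a neuron's vector of pre-activations. Since $G_\ell=W_\ell F_{\ell-1}$, we get $\Sigma_\ell=G_\ell^*G_\ell\preceq F_{\ell-1}^*F_{\ell-1}=\Gamma_{\ell-1}$.

(ii) Let $\rho_\ell$ be $\mu_\ell$ with its missing mass placed at the origin. Define $G_\ell$ and $F_\ell$ by the functions $g\mapsto g_i$ and $g\mapsto h_\ell(g_i)$, again with $F_0=X$ and $G_{L+1}=Y$. Put $A=\Gamma_{\ell-1}+\ep^2I$ and
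\[
W_\ell=G_\ell A^{-1}F_{\ell-1}^*.
\]
Both $G_\ell A^{-1/2}$ and $F_{\ell-1}A^{-1/2}$ have norm at most one, so $\|W_\ell\|\le1$. The residual $G_\ell-W_\ell F_{\ell-1}=\ep^2G_\ell A^{-1}$ has operator norm at most $\ep$. When $\ep=0$, use pseudoinverses; the residual vanishes because $\ker\Gamma_{\ell-1}\subset\ker\Sigma_\ell$.

Let $\hat G_\ell$ be the pre-activations of the network with these weights. The activations and weights are nonexpansive, so induction gives $\|\hat G_\ell-G_\ell\|_n\le\ell\ep$. The neuron at the origin has zero incoming and outgoing weights and can be omitted.
\end{proof}

\section{Proofs of Theorems~\ref{thm:certificate} and~\ref{thm:main}: Global Convergence}\label{app:main}

Let $\nu=n(L+1)+L$ be the total dimension of the slacks. Then
\begin{equation}\label{eq:nu}
\nu/N\le2(L+1)\ep.
\end{equation}
Since $\tr\Gamma_\ell\le\tr\Sigma_\ell$ for $\ell\in[L]$, every state satisfies
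\begin{equation}\label{eq:trace}
\sum_{\ell=1}^{L+1}\tr S_\ell+\|Y\|_F^2\le n+(L+1)n\ep^2.
\end{equation}
Thus $\Phi$ is bounded below, and each repopulation problem has a bounded domain. The zero state lies in this domain, and $\Phi\to\infty$ as any slack degenerates. Hence the minimum is attained.

In Steps 1--3, $\theta$ is a repopulated state, $\Lambda_\ell,\lambda_\ell,a_\ell,b_\ell,r_\ell$ are evaluated at $\theta$, and $R=r_1\cdots r_L$. Primes refer to another state $\theta'$.

\medskip\noindent\textbf{Step 1.} We derive the optimality conditions of repopulation. Put
\[
B(Y')=\ip{\Lambda_{L+1}}{Y'^\top Y'},\qquad
C_0=\ip{\Lambda_1}{X^\top X}+\ep^2\sum_{\ell=1}^{L+1}\tr\Lambda_\ell+\sum_{\ell=1}^L\lambda_\ell.
\]
Consider the convex function
\begin{align}
\mathcal L(\theta')&=NJ(Y')-\sum_\ell\ip{\Lambda_\ell}{S'_\ell}-\sum_\ell\lambda_\ell\tau'_\ell\notag\\
&=NJ(Y')+B(Y')-C_0-\sum_\ell\int(a_\ell-b_\ell)\,d\mu'_\ell.\label{eq:lagrangian}
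\end{align}
It has the same directional derivatives as $\Phi$ at $\theta$, where all slacks are strictly positive. So $\theta$ minimizes $\mathcal L$ over all states supported on the sets $\cG_\ell$, with no constraint on their slacks. Varying $Y'$ gives
\begin{equation}\label{eq:optY}
NJ(Y)+B(Y)\le NJ(Y')+B(Y')\qquad\text{for all }Y'.
\end{equation}
Multiplying $\mu_\ell$ by a positive scalar gives $\int(a_\ell-b_\ell)\,d\mu_\ell=0$. Comparing the two lines of \eqref{eq:lagrangian} at $\theta'=\theta$, we obtain
\begin{equation}\label{eq:balance}
C_0=\nu+B(Y).
\end{equation}

\medskip\noindent\textbf{Step 2.} We bound the suboptimality in terms of $R$. Let $c_1=1$ and $c_{\ell+1}=c_\ell/r_\ell$. Then $1/R=c_{L+1}\le c_\ell\le1$, and $c_{\ell+1}a_\ell\le c_\ell b_\ell$ on all of $\R^n$. For a state $\theta'$ with \emph{arbitrary} supports, define
\[
T(\theta')=\sum_{\ell=1}^{L+1}c_\ell\ip{\Lambda_\ell}{S'_\ell}+\sum_{\ell=1}^Lc_\ell\lambda_\ell\tau'_\ell.
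\]
Expanding the slacks and using \eqref{eq:balance} gives
\[
T(\theta')\le C_0+\sum_\ell\int(c_{\ell+1}a_\ell-c_\ell b_\ell)\,d\mu'_\ell-\frac{B(Y')}R
\le\nu+B(Y)-B(Y'/\sqrt R).
\]
Apply \eqref{eq:optY} to $Y'/\sqrt R$. Since $J$ is $1$-Lipschitz and $1-R^{-1/2}\le\frac12\log R$, we get
\begin{equation}\label{eq:key}
T(\theta')\le\nu+N\big(J(Y')-J(Y)\big)+\frac N2\|Y'\|_n\log R.
\end{equation}

Suppose $\theta'$ comes from an admissible network as in Theorem~\ref{thm:convex}(i). Then $T(\theta')\ge0$ and $\|Y'\|_n\le1$. It follows that $J(Y)-J_*\le\nu/N+\frac12\log R$. Together with \eqref{eq:nu} and Theorem~\ref{thm:convex}(ii), this proves Theorem~\ref{thm:certificate}.

Now suppose only that $\Phi(\theta')<\infty$. The inequality $\log x\le x-1$, applied to eigenvalues, gives
\[
\log\det S'_\ell-\log\det S_\ell\le c_\ell\ip{\Lambda_\ell}{S'_\ell}-n-n\log c_\ell.
\]
The same holds for $\tau_\ell$ in dimension one. Sum these inequalities, and use $-\log c_\ell\le\log R$ and \eqref{eq:key}. The result is
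\begin{equation}\label{eq:gap}
\Phi(\theta)-\Phi(\theta')\le\Big(\nu+\frac N2\|Y'\|_n\Big)\log R.
\end{equation}

\medskip\noindent\textbf{Step 3.} We bound the progress of one round. Let $g_\ell$ be the neuron found in layer $\ell$. Write $a=a_\ell(g_\ell)$, $b=b_\ell(g_\ell)$ and $\hat r_\ell=\max(1,a/b)$. Add mass
\[
p_\ell=\frac{a-b}{2ab}
\]
at $g_\ell$ if $a>b$, and mass $p_\ell=0$ otherwise. In both cases $p_\ell b<1/2$ and
\begin{equation}\label{eq:cosh}
(1+p_\ell a)(1-p_\ell b)=\frac{(1+\hat r_\ell)^2}{4\hat r_\ell}=\cosh^2\big(\tfrac12\log\hat r_\ell\big).
\end{equation}

Do this in all layers simultaneously. Then $S_\ell$ becomes $S_\ell+uu^\top-vv^\top$, where $u=\sqrt{p_{\ell-1}}\,h_{\ell-1}(g_{\ell-1})$ and $v=\sqrt{p_\ell}\,g_\ell$. Here $u=0$ for $\ell=1$ and $v=0$ for $\ell=L+1$. The new matrix is positive definite because $v^\top\Lambda_\ell v<1$. The matrix determinant lemma gives
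\[
\frac{\det(S_\ell+uu^\top-vv^\top)}{\det S_\ell}
=(1+u^\top\Lambda_\ell u)(1-v^\top\Lambda_\ell v)+(u^\top\Lambda_\ell v)^2.
\]
The last term is nonnegative and can be dropped. The slack $\tau_\ell$ is multiplied by $1-p_\ell\lambda_\ell>0$, and
\[
(1-p_\ell\,g_\ell^\top\Lambda_\ell g_\ell)(1-p_\ell\lambda_\ell)\ge1-p_\ell\,b_\ell(g_\ell).
\]
Multiply over all slacks and use \eqref{eq:cosh}. The matrix $Y$ is unchanged, and repopulation can only lower $\Phi$ further. Hence the round lowers $\Phi$ by at least
\begin{equation}\label{eq:progress}
2\sum_{\ell=1}^L\log\cosh\big(\tfrac12\log\hat r_\ell\big).
\end{equation}

\medskip\noindent\textbf{Step 4.} We solve the recursion. Every admissible network has excess loss at most $2$. So we may assume $(L+1)\ep\le1/10$, since otherwise \eqref{eq:main} is trivial. Then $\nu\le N/5$ by \eqref{eq:nu}. By \eqref{eq:trace}, $\|Y'\|_n\le\sqrt2$ whenever $\Phi(\theta')<\infty$. Writing $\Delta_t=\Phi(\theta_t)-\inf\Phi$ and $R_t$ for the value of $R$ at $\theta_t$, we obtain from \eqref{eq:gap}
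\begin{equation}\label{eq:gap2}
\Delta_t\le N\log R_t.
\end{equation}

To bound $\Delta_0$, compare the zero state with any $\theta'$ of finite $\Phi$. By \eqref{eq:trace}, the arithmetic--geometric mean inequality and $\log(1+x)\le\sqrt x$,
\[
\sum_\ell\log\det(S'_\ell/\ep^2)\le n(L+1)\log\Big(1+\frac1{(L+1)\ep^2}\Big)\le N\sqrt{L+1}.
\]
Also $\log\tau'_\ell\le0$ and $J(0)-J(Y')\le\sqrt2$. Hence $\Delta_0\le N(\sqrt2+\sqrt{L+1})\le2\sqrt2\,LN$.

The sequence
\[
y_t=\Big(\frac{\Delta_t}{2LN}-\frac\ep2\Big)_+
\]
is therefore nonincreasing and at most $\sqrt2$. The searches guarantee $\log\hat r_\ell\ge\alpha(\log r_\ell-\ep)_+$. By \eqref{eq:gap2}, the average of $\frac12\log\hat r_\ell$ over the layers is at least $\alpha y_t$. Jensen's inequality in \eqref{eq:progress} now gives
\[
\Delta_t-\Delta_{t+1}\ge2L\log\cosh(\alpha y_t)\ge\tfrac23L\alpha^2y_t^2.
\]
Here we used $\log\cosh x\ge x^2/2-x^4/12\ge x^2/3$ for $x^2\le2$.

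If $y_{t+1}>0$, it follows that $y_{t+1}\le y_t-\alpha^2y_t^2/(3N)$, and so $1/y_{t+1}\ge1/y_t+\alpha^2/(3N)$. Thus $y_m\le3N/(\alpha^2m)=3\ep/\alpha^2$, and
\begin{equation}\label{eq:Delta}
\Delta_m\le7LN\ep/\alpha^2.
\end{equation}

\medskip\noindent\textbf{Step 5.} We pass from $\Phi$ to the loss. Let $\theta$ be any state with $\Phi(\theta)\le\inf\Phi+\Delta$, and let $\theta'$ satisfy \eqref{eq:lmi}. By concavity, the slacks of $(\theta+\theta')/2$ are at least half of those of $\theta$. Therefore
\[
\Phi(\theta)-\Delta\le\Phi\Big(\frac{\theta+\theta'}2\Big)\le\Phi(\theta)+\frac N2\big(J(Y')-J(Y)\big)+\nu\log2.
\]
This gives $J(Y)-J_*\le2(\Delta+\nu\log2)/N$. Apply this to $\theta_m$, and use \eqref{eq:nu}, \eqref{eq:Delta} and Theorem~\ref{thm:convex}(ii):
\begin{equation}\label{eq:eighteen}
J(\hat Y)-J_*\le\frac{14L\ep}{\alpha^2}+(4\log2+1)(L+1)\ep\le\frac{18(L+1)\ep}{\alpha^2}.
\end{equation}
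This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:lower}: Lower Bound on the Width}

We construct data on which every useful first-layer neuron is close to an edge of a complete bipartite graph. Bipartite graphs also underlie the exact $n^2/4$ bound of \citet{jacot}. To obtain the sharp rate, we need the loss to grow \emph{linearly} with the distance from the edges, while using only linearly many inputs. We achieve this by the small-ball method \citep{mendelson}. All implied constants below are absolute.

\medskip\noindent\textbf{Step 1.} We construct test vectors. For $v\in\R^k$, define
\[
s(v)=\one^\top v,\qquad \kappa(v)=\min_i\|v-s(v)e_i\|,\qquad
\pi(v)=\big|s(v)^2-\|v\|^2\big|+\|v\|\kappa(v).
\]
Since $\kappa\le\|v\|+|s|$, we have
\begin{equation}\label{eq:kappa}
|s|\kappa\le\|v\|\kappa+\big||s|-\|v\|\big|\,(|s|+\|v\|)=\pi,\qquad \kappa^2\le(\|v\|+|s|)\kappa\le2\pi.
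\end{equation}
Let $P_v(z)=(z^\top v)\big((\one-z)^\top v\big)$. We claim that, for an absolute integer $C_1$ and $q=C_1k$, there are $z_1,\dots,z_q\in\{0,1\}^k$ such that
\begin{equation}\label{eq:tests}
\pi(v)=\cO\Big(\frac1q\sum_{l=1}^q|P_v(z_l)|\Big)\qquad\text{for all }v\in\R^k.
\end{equation}

Let $z$ have independent Bernoulli$(1/4)$ coordinates. Put $\zeta=z-\frac14\one$ and $\gamma=\E\zeta_i^2=3/16$. From $P_v(z)=\sum_{i<j}v_iv_j(z_i+z_j-2z_iz_j)$ we get
\[
P_v(z)=\gamma(s^2-\|v\|^2)+\frac12\sum_iv_i(s-v_i)\zeta_i-2\sum_{i<j}v_iv_j\zeta_i\zeta_j.
\]
The terms are orthogonal and $\gamma/4\ge\gamma^2$. Hence
\[
\E P_v^2\ge\gamma^2\Big((s^2-\|v\|^2)^2+\sum_iv_i^2\|v-se_i\|^2\Big)\ge\frac{\gamma^2}2\pi(v)^2.
\]
The condition $|P_v(z)|\ge t$ says that $z^\top v$ lies in a union of at most three intervals. These sets have VC dimension $\cO(k)$. Take $C_1$ large, and apply \eqref{eq:smallball} and uniform convergence. We obtain a sample in which, for every $v$, at least $c_0q/2$ points satisfy $|P_v(z_l)|\ge\frac12(\E P_v^2)^{1/2}$. This proves \eqref{eq:tests}.

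\medskip\noindent\textbf{Step 2.} We define the data and prove (i). Let $k=\lfloor n/(2+4C_1)\rfloor$. For small enough $c$, we have $k=\Theta(n)$, and $n\le m\le cn^2$ implies $k\le m\le k^2/4$.

Write $e_{ij}=(e_i,e_j)\in\R^{2k}$. Let $E$ be the $k^2\times2k$ matrix with rows $e_{ij}/\sqrt k$, and put
\[
\Omega=E^\top E=\begin{pmatrix}I&\one\one^\top/k\\ \one\one^\top/k&I\end{pmatrix}.
\]
Consider the following list of nonnegative vectors $\xi\in\R^{2k}$. It contains the $2k$ basis vectors and, for each $l\in[q]$, the two \emph{pairs}
\[
\frac{(z_l,0)}{\sqrt k},\ \frac{(\one-z_l,0)}{\sqrt k}\qquad\text{and}\qquad\frac{(0,z_l)}{\sqrt k},\ \frac{(0,\one-z_l)}{\sqrt k}.
\]
The inputs are $x_\xi=\Omega^{1/2}\xi$, padded with zero vectors to a total of $n$. Each $\xi$ is supported in one block, so $\|x_\xi\|=\|\xi\|\le1$. For the same reason, each pair $\xi,\xi'$ satisfies $\|x_\xi\pm x_{\xi'}\|=1$.

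Take the polar decomposition $E=U\Omega^{1/2}$. Then $Ux_\xi=E\xi$ is nonnegative and $U^\top Ux_\xi=x_\xi$. The network with $W_1=U$, $W_{L+1}=U^\top$ and identity matrices in between has zero loss. This proves (i).

\medskip\noindent\textbf{Step 3.} We show that the neurons of an accurate network are close to multiples of the $e_{ij}$. Take an admissible network of the form \eqref{eq:standard}, with width at most $m$ and loss $\eta$. Let $\eta_\xi$ be the norm of its error at $x_\xi$. Then $\sum_\xi\eta_\xi\le n\eta=\cO(k\eta)$.

Denote the rows of $W_1\Omega^{1/2}$ by $w_j=(v_j,v'_j)$. Neuron $j$ has pre-activation $w_j^\top\xi$ at $x_\xi$, and
\begin{equation}\label{eq:frame}
\Sigma:=\sum_jw_jw_j^\top\preceq\Omega.
\end{equation}
The vector $(\one,-\one)$ is in the kernel of $\Omega$, so $s(v_j)=s(v'_j)=:s_j$.

The part of the network above the first hidden layer is $1$-Lipschitz and fixes the origin. For a basis vector $\xi$, this gives $\xi^\top\Sigma\xi\ge\sum_j(w_j^\top\xi)_+^2\ge1-2\eta_\xi$. Hence
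\begin{equation}\label{eq:tracegap}
\|\Omega-\Sigma\|_*=\tr(\Omega-\Sigma)=\cO(k\eta).
\end{equation}

For a pair $\xi,\xi'$, put $t_j=w_j^\top\xi$, $t'_j=w_j^\top\xi'$ and $\bar\eta=\eta_\xi+\eta_{\xi'}$. By \eqref{eq:frame} and the Lipschitz property,
\[
\sum_j(t_j\pm t'_j)^2\le1,\qquad\sum_j\big((t_j)_+-(t'_j)_+\big)^2\ge1-2\bar\eta.
\]
For real $t,t'$ we have $(t-t')^2-(t_+-t'_+)^2\ge2(tt')_-$. It follows that
\[
\sum_j(t_jt'_j)_-\le\bar\eta,\qquad 4\sum_jt_jt'_j=\sum_j(t_j+t'_j)^2-\sum_j(t_j-t'_j)^2\le2\bar\eta.
\]
Therefore $\sum_j|t_jt'_j|\le\frac52\bar\eta$. Depending on the block of the pair, $t_jt'_j$ equals $P_{v_j}(z_l)/k$ or $P_{v'_j}(z_l)/k$. Summing over the pairs and using \eqref{eq:tests} gives
\[
\sum_j\big(\pi(v_j)+\pi(v'_j)\big)=\cO(k\eta).
\]

Let $\tilde w_j$ be a nearest point to $w_j$ of the form $s_je_{ii'}$, and let $\omega_j=\|w_j-\tilde w_j\|$. Then $\omega_j^2=\kappa(v_j)^2+\kappa(v'_j)^2$. By \eqref{eq:kappa},
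\begin{equation}\label{eq:round}
\sum_j\big(|s_j|\omega_j+\omega_j^2\big)=\cO(k\eta).
\end{equation}
Put $\tilde\Sigma=\sum_j\tilde w_j\tilde w_j^\top$. We have $\|\tilde\Sigma-\Sigma\|_*\le\sum_j(2\sqrt2|s_j|\omega_j+\omega_j^2)$. With \eqref{eq:tracegap}, this yields
\begin{equation}\label{eq:diag}
\sum_{i=1}^{2k}|\tilde\Sigma_{ii}-1|\le\|\tilde\Sigma-\Omega\|_*=\cO(k\eta).
\end{equation}

\medskip\noindent\textbf{Step 4.} We show that few such neurons cannot satisfy \eqref{eq:frame} unless $\eta$ is large. The upper right block $\Pi$ of $\tilde\Sigma$ is nonnegative and has at most $m$ nonzero entries. The two diagonal blocks of $\tilde\Sigma$ are diagonal matrices, holding the row and column sums of $\Pi$.

View the support of $\Pi$ as a bipartite graph. Let $D=8m/k\ge1$, and delete all edges at vertices of degree above $D$. There are at most $k/4$ such vertices in total. Let $A\in\{0,1\}^{k\times k}$ record the remaining edges. By \eqref{eq:diag} and $m\le k^2/4$,
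\[
\ip A\Pi\ge\tfrac34k-\cO(k\eta),\qquad \ip A{\one\one^\top/k}\le m/k\le\tfrac14k.
\]
Define
\[
\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad Z=\hat A+(\hat A^2)^{1/2}\succeq0.
\]
The matrix $(\hat A^2)^{1/2}$ is block diagonal. Its columns have the same norms as those of $\hat A$, which are at most $\sqrt D$. Using \eqref{eq:diag} for the diagonal blocks, we get
\begin{equation}\label{eq:below}
\ip Z{\tilde\Sigma-\Omega}\ge k-\cO(\sqrt D\,k\eta).
\end{equation}

On the other hand, $\|Z\tilde w_j\|\le4\sqrt D|s_j|$. Since $Z\succeq0$, we have $w_j^\top Zw_j\ge\tilde w_j^\top Z\tilde w_j-2\|Z\tilde w_j\|\omega_j$. By \eqref{eq:frame} and \eqref{eq:round},
\[
\ip Z{\tilde\Sigma-\Omega}\le\ip Z{\tilde\Sigma-\Sigma}\le8\sqrt D\sum_j|s_j|\omega_j=\cO(\sqrt D\,k\eta).
\]
Comparing with \eqref{eq:below} shows that $\eta\sqrt D$ is bounded below by an absolute constant. Since $D=\Theta(m/n)$, this proves (ii).\qed

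\section{Proof of Theorem~\ref{thm:time}: Complexity of Global Training}

\subsection{Upper Bound}
We may assume $(L+1)\ep\le1/10$; otherwise we return the zero network.

\medskip\noindent\textbf{Step 1.} We solve the single-neuron problem for $h=\mathrm{ReLU}$. Given rational $\Lambda,\Lambda'\succ0$ and a threshold $r$, let
\[
\psi(g)=h(g)^\top\Lambda'h(g)-r\,g^\top\Lambda g.
\]
On vectors with sign pattern $\sigma\in\{-1,0,1\}^n$ and support $I$, we have $\psi(g)=g_I^\top Q_\sigma g_I$ for an explicit symmetric matrix $Q_\sigma$.

Suppose $\psi$ is positive somewhere. Among its maximizers on the unit $\ell_1$ sphere, take $g$ with smallest support. The Lagrange condition is $Q_\sigma g_I=\psi(g)\sigma_I$. If $Q_\sigma z=0$ for some $z\ne0$, then $z^\top\sigma_I=0$. Moving along $z$ then preserves $\psi$ and the $\ell_1$ norm until a coordinate vanishes, which contradicts minimality. So $Q_\sigma$ is invertible, and $g_I$ is a positive multiple of $Q_\sigma^{-1}\sigma_I$.

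Testing these at most $3^n$ candidates finds a point with $\psi>0$ whenever one exists. Bisection on $r$ then maximizes $h(g)^\top\Lambda'h(g)/g^\top\Lambda g$ to any required precision. By homogeneity, this maximum equals the supremum in \eqref{eq:ratio}.

\medskip\noindent\textbf{Step 2.} We control the numerical errors. At an exact repopulated state, \eqref{eq:trace} gives $\Lambda_\ell\succeq I/(2n)$, and $\lambda_\ell\ge1$. By \eqref{eq:balance} and \eqref{eq:optY} with $Y'=0$, both $\ep^2\tr\Lambda_\ell$ and $\lambda_\ell$ are at most $\nu+\sqrt2N$. All multipliers are thus polynomially bounded above and below. Consequently, a neuron with ratio at least one can be scaled to polynomial size and rounded to inverse polynomial precision, so that $\lambda_\ell$ and the rounding together cost at most $\ep/3$ in the logarithm of the ratio. We allow another $\ep/3$ for the bisection.

With such neurons, the bounded domain of each repopulation problem contains a ball of inverse polynomial radius near the zero state, on which $\Phi-\Phi(0)$ is polynomially bounded. The ellipsoid method \citep{gls} therefore finds, in polynomial time, a state $\theta'$ whose value is within $\delta=\ep^2/500$ of that of an exact solution $\theta$. Since $\mathcal L(\theta')\ge\mathcal L(\theta)$,
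\[
\delta\ge\Phi(\theta')-\Phi(\theta)\ge\sum_x(x-1-\log x),
\]
where $x$ ranges over the eigenvalues of all $\Lambda_\ell S'_\ell$ and the numbers $\lambda_\ell\tau'_\ell$. Hence each $|\log x|\le\sqrt{3\delta}$. Searching with the multipliers of $\theta'$ thus loses at most $4\sqrt{3\delta}\le\ep/3$ in the logarithm of the exact ratio.

The implemented searches therefore have quality one for the exact repopulated states, and \eqref{eq:Delta} holds. Step 5 of Appendix~\ref{app:main} applies to the last computed state with $\Delta=\Delta_m+\delta$. The room between \eqref{eq:eighteen} and \eqref{eq:main} absorbs $\delta$ and a rational rounding of the weights inside the unit ball. There are $mL$ searches and $m+1$ convex programs, which proves (i).

\subsection{Lower Bound}
Take a 1-in-3 SAT instance with $V$ variables and $Q-V$ clauses, and encode truth values by $\pm1$. We define linear forms in $(w,s)\in\R^V\times\R$. Each variable gives the two forms $w_i-s$ and $w_i+s$. Each clause gives the form $\pm w_i\pm w_j\pm w_k+s$, with the signs of its literals. Let
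\[
\varphi(w,s)=\sum_l\big((l+s)_++(l-s)_+-2l_+\big)=\sum_l(|s|-|l|)_+\ge0,
\]
where $l$ runs over these forms. If $\chi\in\{\pm1\}^V$ satisfies the instance, then $\varphi(\chi,1)=Q$.

Suppose the instance is unsatisfiable. Round $w$ to a nearest vector $s\chi$ with $\chi\in\{\pm1\}^V$, and let $d_i=|w_i-s\chi_i|$. The two forms of variable $i$ together contribute $|s|-\min(|s|,d_i)$. Some clause is violated by $\chi$, and its form satisfies $|l|+d_i+d_j+d_k\ge2|s|$. Hence $\varphi(w,s)\le(Q-1)|s|$ for all $(w,s)$.

As inputs, take the coefficient vectors of $l+s$, $l-s$ and $l$, with their first $V$ coordinates multiplied by $Q$. There are $n=\Theta(Q)$ inputs. Let $-J(Y)$ be the sum of the outputs with the corresponding coefficients $1,1,-2$. A network with first-layer rows $(v_j,s_j)$ and output weights $u_j$ has
\[
-J(Y)=\sum_ju_j\,\varphi(Qv_j,s_j).
\]
Admissibility gives $\sum_ju_j^2\le1$ and $\sum_js_j^2\le1$. So in the unsatisfiable case $-J(Y)\le Q-1$. The same argument, with integrals in place of sums, applies to continuous networks.

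In the satisfiable case, take one neuron whose row is the unit vector along $(\chi/Q,1)$. It gives $-J(Y)=Q/\sqrt{1+V/Q^2}\ge Q-\frac12$. Rescaling $X$ and $J$ to meet our assumptions reduces this gap of $\frac12$ by only a polynomial factor. The last fact of Appendix~\ref{app:prelim} now proves (ii).\qed

\end{document}
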